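# Universality of the $P_1$ discretization of Monge's problem on a square, and an exponential lower bound for ALG2

Claude

*Autonomous unpublished manuscript*

**Abstract**

Benamou, Carlier and Hatchi discretize Monge's problem with a Finsler cost by $P_1$ elements and solve it by the augmented Lagrangian algorithm ALG2. We show that, on the uniform triangulation of the square, the discrete problem can encode any bounded rational linear feasibility problem. For the Euclidean cost, every rational polytope is affinely isomorphic to the set of discrete optimal flows for a suitable meshsize and suitable marginals. If a smooth weight arbitrarily close to 1 is allowed, a norm has this property if and only if its unit ball is not a polygon with all vertices along mesh directions. In the worst case over the marginals, ALG2 needs $2^{\Theta(h^{-2})}$ iterations to approximate a discrete optimal flow with a small fixed relative $L^1$ error for the $\ell^\infty$ cost, and polynomially many for the $\ell^1$ cost. The marginals in these examples vary at the scale $h$ of the mesh.

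**Keywords:** Monge's problem, Finsler distance, finite elements, universality, augmented Lagrangian.

**MS Classification:** 65K10, 90C05, 90C25, 68Q17.

## 1 Introduction

Given $n\ge1$ and $h=1/n$, let $\mathcal T_h$ be the triangulation of $\overline\Omega=[0,1]^2$ with nodes in $h\mathbb Z^2$ and edges parallel to $e_1$, $e_2$ and $e_1-e_2$. Let $E_h$ be its $P_1$ space and $x_T$ the barycenter of $T\in\mathcal T_h$. The difference of the two marginals is represented by a *load* $f=\sum_pf_p\delta_p$ on the nodes, with $\sum_pf_p=0$, and we write $\|f\|=\sum_p|f_p|$. For a Finsler metric $L$ with dual $L^*$, Benamou, Carlier and Hatchi [2] approximate Monge's problem by

$$\mathrm{MK}_h(L,f):=\max\big\{\langle f,u\rangle:\ u\in E_h,\ L^*(x_T,\nabla u|_T)\le1\ \ \forall T\big\}.\tag{1.1}$$

By convex duality, this is also the value of the minimal flow problem

$$\min\Big\{\sum_T|T|\,L(x_T,\sigma_T):\ \int_\Omega\sigma\cdot\nabla v=\langle f,v\rangle\ \ \forall v\in E_h\Big\}\tag{1.2}$$

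over piecewise constant fields $\sigma$. We denote its set of minimizers by $\Sigma_h(L,f)$.

It is proved in [2] that the discrete potentials converge along subsequences as $h\to0$. For fixed $h$, the convergence of ALG2 follows from Eckstein and Bertsekas [7]. Bartels and Schön [1] obtained a posteriori estimates, and Jacobs, Léger, Li and Osher [12] obtained grid-independent rates for the value with a related algorithm. Discrete flows are less well understood, and Facca, Daneri, Cardin and Putti [8] report checkerboard instabilities for a related scheme.

Problem (1.2) resembles a network flow problem, so one might hope for much more. Network flows with polynomially bounded integer data can be computed in almost linear time [3], and a restarted first-order method has polynomial iteration bounds for them [10]. In the continuous Euclidean problem, moreover, the transport density is unique for integrable marginals [9]. We show that the discretization destroys both the network structure and this uniqueness.

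Our first result concerns metrics satisfying

**(H)** *$L$ does not depend on $x$, and $v\mapsto v_1+v_2$ attains its maximum on the unit ball of $L$ at a single point, whose two coordinates are positive.*

This covers the Euclidean norm, constant diagonal Riemannian metrics, the $\ell^p$ norms with $1<p\le\infty$, and the regular 30-gon of test cases 4 and 9 in [2]. Under (H), every rational polytope is affinely isomorphic to some $\Sigma_h(L,f)$ (Theorem 4.1). Only $h$ and the load are chosen, and $1/h$ is linear in the size of a normal form of the polytope. For smoothly weighted norms, we determine exactly which norms have this property (Theorem 4.3).

We then turn to ALG2. Under (H), its worst-case relative $L^1$ error on the flow stays above a constant for $2^{cn^2}$ iterations. This order is sharp for the $\ell^\infty$ norm, while polynomially many iterations suffice for the $\ell^1$ norm (Theorem 4.5). These two norms differ only by a rotation and a dilation.

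All of this concerns the solution of the discrete problem, for loads that vary at the mesh scale. It does not prevent fast approximation of the continuous transport cost. We treat the $P_1$ scheme analyzed in [2], and not the $P_2$ variant used in the experiments there.

Universality theorems are known for two-commodity flows (Itai [11], Ding, Kyng and Zhang [6]), for three-way transportation polytopes (De Loera and Onn [5]) and for linear systems arising from trusses (Kyng and Zhang [13]). Closest to ours are those of Průša and Werner [15, 16] on linear relaxations of combinatorial problems, including planar ones. We borrow the standard arithmetic normal form from this literature. What is new is that universality occurs for a single commodity, with the Euclidean cost, on a uniform planar mesh. The proof treats strips of triangles as rigid levers. Computing with linkages goes back to Kempe, and inserting a joint at a crossing is a classical device of graphic statics.

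Section 2 contains preliminary reductions. In section 3 we build the linkages and draw them on the mesh. The main results are stated and proved in section 4.

## 2 Reformulations

### 2.1 Tight flows

Let $u$ be admissible for (1.1). Every admissible flow has cost at least $\langle f,u\rangle$. We call it *tight* for $u$ if equality holds, that is, if

$$L(x_T,\sigma_T)=\sigma_T\cdot\nabla u|_T\quad\text{for all }T.\tag{2.1}$$

If tight flows exist, they are exactly the optimal flows. Otherwise $\mathrm{MK}_h(L,f)>\langle f,u\rangle$.

### 2.2 Flows with a single direction

Fix $e=(a,b)$ with $a,b>0$ and $a+b=1$. We do not assume that $a$ is rational. The *lower* triangle with apex $p$ has vertices $p,\ p+he_1,\ p+he_2$, and the *upper* one has vertices $p,\ p-he_1,\ p-he_2$. The flow $\sigma_T=\frac2h\tau_Te$ is admissible for the load $\sum_T\tau_Tg_T$, where

$$g_T=\begin{cases}a\delta_{p+he_1}+b\delta_{p+he_2}-\delta_p&\text{if $T$ is lower with apex $p$,}\\ \delta_p-a\delta_{p-he_1}-b\delta_{p-he_2}&\text{if $T$ is upper with apex $p$.}\end{cases}\tag{2.2}$$

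Put $y(v)=bv_1-av_2$. A load is *balanced* if its total force $\sum f_p$ and its moment $\sum f_p\,y(p)$ both vanish. This notion is invariant under translations and dilations, and each $g_T$ is balanced.

A *body* is a finite set of triangles which can be ordered so that each triangle after the first shares a side with an earlier one, while its third vertex belongs to no earlier one.

**Lemma 2.1.** *The loads $g_T$, for $T$ in a body, form a basis of the balanced loads supported on its vertices.*

*Proof.* A body with $k$ triangles has $k+2$ vertices, and $y$ is not constant on them. The balanced loads therefore form a space of dimension $k$. The $g_T$ are independent, because each one after the first has a nonzero coefficient at a new vertex. □

### 2.3 Elementary systems

An *elementary system of size $N$* has $N$ unknowns, at most $N$ equations of the form $z_i+z_j=z_k$ (with $i=j$ allowed), and bounds

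$$\alpha_j\le z_j\le\beta_j,\qquad\alpha_j,\beta_j\in[0,1].\tag{2.3}$$

We recall why every rational polytope is affinely isomorphic to the solution set of such a system. After an affine change of variables and the addition of scaled slack variables, the polytope is a subset of a unit cube defined by integer equations. Add two unknowns fixed to $0$ and $1$ by their bounds, and write each equation as an equality of two sums with nonnegative integer coefficients. Divide by a power $2^D$ larger than all the coefficient sums.

Now introduce the unknowns $2^{-d}z_j$, $d\le D$, by repeated halving. Expand the coefficients in binary and introduce the partial sums as unknowns too. All new unknowns are affine functions of the old ones with values in $[0,1]$, and all relations are elementary. The bounds are $0$ or $1$, and the size is polynomial in the binary length of the integer equations.

## 3 Linkages and discretization

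### 3.1 Linkages

Let $Q=[0,1]^2$. Its *ports* are the twelve points located at $\frac14$, $\frac12$ and $\frac34$ of its sides.

A *linkage* is a finite directed multigraph, whose vertices and edges are called *blocks* and *links*. Each link carries a point of $\mathbb Q^2$, its *hinge*. In addition, each port is the hinge of one *external link*, which enters a block from outside. For the moment hinges are only labels, and several links may have the same hinge.

An *equilibrium* assigns a real force $\theta$ to every link, including the external ones, so that at every block

$$\sum\pm\theta=0,\qquad\sum\pm\theta\,y(\text{hinge})=0.\tag{3.1}$$

The sign is $+$ for incoming links and $-$ for outgoing ones. The linkage *represents* $V\subset\mathbb R^{12}$ if restriction to the external links is a bijection from the equilibria onto $V$. We call a subspace $V$ *admissible* if it is defined by rational equations and its elements are balanced loads on the ports.

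**Lemma 3.1.** *Every admissible subspace is represented by a linkage.*

*Proof.* Let $V$ be defined by $\sum_k\gamma_{ik}\theta_k=0$, $1\le i\le R$. We use blocks $C_{ik}$ and $D_i$, for $1\le i\le R$ and $1\le k\le12$, and one further block $G$. Let $p_{0k}$ be the $k$-th port, whose external link enters $C_{1k}$. Define successively

$$o_{ik}=c_i+2^i\gamma_{ik}e_1,\qquad p_{ik}=2p_{i-1,k}-o_{ik},$$

where $c_i\in\mathbb Q^2$ is chosen so that $y(o_{ik})\ne y(p_{i-1,k})$ for all $k$. The links are:

- from $C_{ik}$ to $D_i$, with hinge $o_{ik}$;
- from $C_{ik}$ to $C_{i+1,k}$ (to $G$ if $i=R$), with hinge $p_{ik}$;
- from $D_i$ to $G$, with hinge $c_i$.

Equations (3.1) at $C_{ik}$ say that the incoming force is split into two equal parts. Thus $D_i$ receives $2^{-i}\theta_k$ at $o_{ik}$. Its force equation determines the force on its link to $G$. Its moment equation, taken about $c_i$, reads $y(e_1)\sum_k\gamma_{ik}\theta_k=0$.

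Hence the equations away from $G$ are solvable exactly when $\theta\in V$, and the solution is unique. Summing (3.1) over all blocks shows that the equations at $G$ then hold as well, because $\theta$ is balanced. □

**Lemma 3.2.** *In Lemma 3.1, one may require the hinges of the non-external links to be distinct interior points of $Q$. One may also require the graph to be drawn in $Q$ without crossings, with each link passing through its hinge and with only the ports on $\partial Q$.*

*Proof.* We first show how to move a hinge. Consider a link from $S$ to $S'$ with hinge $p$. Choose $p'\in\mathbb Q^2$ with $y(p')\neq y(p)$ and an integer $\kappa\ge1$, and put

$$p_j=p+\frac{\kappa}{\kappa+j}(p'-p),\qquad0\le j\le4.$$

Replace the link by a *bridge*, made of two new blocks $U,U'$ and the five links below. The last two rows give a set of forces and their moments about $p$, in units of $\kappa\,y(p'-p)$.

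| link | $S\to U'$ | $U'\to S'$ | $U\to U'$ | $U\to S'$ | $S\to U$ |
|---|---|---|---|---|---|
| hinge | $p_0$ | $p_1$ | $p_2$ | $p_3$ | $p_4$ |
| force | $-\kappa$ | $-2(\kappa+1)$ | $-(\kappa+2)$ | $2(\kappa+3)$ | $\kappa+4$ |
| moment | $-1$ | $-2$ | $-1$ | $2$ | $1$ |

These forces satisfy (3.1) at $U$ and $U'$. Since the $y(p_j)$ are distinct, the force on $U\to U'$ determines the other four, so every solution is a multiple of this one. The total force leaving $S$ is $4$, with zero moment about $p$, and the same holds for the force entering $S'$.

The bridge therefore acts exactly as the original link did. Its hinges are rational and tend to $p'$ as $\kappa\to\infty$. Replacing a link by a bridge also preserves planarity.

Now replace all non-external links by bridges, so that their hinges have pairwise distinct values of $y$. Draw the graph in $Q$ with simple polygonal arcs in general position, keeping the external links short and uncrossed. At each crossing insert a new block, and give both halves of a cut link its former hinge. The two values of $y$ at this block differ, so (3.1) says precisely that each of the two forces passes through unchanged. We obtain a plane linkage representing $V$.

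Replace its non-external links by bridges once more, so that their hinges become distinct interior points of $Q$. Finally, mark a point on each of these links. A piecewise linear homeomorphism of $Q$ fixing $\partial Q$ sends the marked points to the corresponding hinges. □

### 3.2 Discretization

In this subsection the meshsize is rescaled to $1$. A *row* is the set of triangles between two consecutive parallel mesh lines, in any of the three directions. A *strip* is a run of consecutive triangles in a row. A set $\mathcal A$ of triangles is *full* if it contains every mesh triangle whose three vertices are vertices of members of $\mathcal A$. Strips are full.

We need two local configurations.

**Contacts.** Take a horizontal or vertical strip in $p+\mathbb R_+^2$ which starts with the lower triangle of apex $p$, and one in $p-\mathbb R_+^2$ which starts with the upper triangle of apex $p$. They share only $p$, which belongs to one triangle of each. No mesh edge joins two other vertices, one from each strip. Indeed, their difference has nonnegative coordinates with sum at least $2$.

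**Junctions.** Let $\mathcal D=\{e_1,\,e_2-e_1,\,-e_2\}$. Starting from the lower triangle $T_0$ with apex $0$, take two or three strips running in different directions of $\mathcal D$. Apart from the vertices of $T_0$, they have no common vertices and no adjacent vertices. By the threefold symmetry $(i,j)\mapsto(1-i-j,i)$, it suffices to check this for the directions $e_1$ and $-e_2$. There it is clear, since the remaining vertices lie respectively in

$$\{(i,0):i\ge2\}\cup\{(i,1):i\ge1\}\quad\text{and}\quad\{(0,-j),(1,-j):j\ge1\}.$$

By reflection, the same holds for an upper triangle and the directions $-\mathcal D$.

**Lemma 3.3.** *Let $V$ be admissible. For all sufficiently large multiples $K$ of a suitable integer, there is a full set $\mathcal A$ of triangles in $KQ$, called a tile for $V$, with the following properties.*

1. *At each dilated port starts a strip of $\mathcal A$ perpendicular to the side. Its first triangle has the port as apex, and is lower on the west and south sides and upper on the other two. The rest of $\mathcal A$ is at distance more than $2$ from $\partial(KQ)$.*
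2. *The map $\tau\mapsto-\sum_{T\in\mathcal A}\tau_Tg_T$, restricted to those $\tau$ for which this load is supported on the ports, is a bijection onto $V$.*

*Proof.* Cut the drawing of Lemma 3.2 at the hinges. Each block becomes a star whose leaves are its hinges, and different stars meet only at hinges. Keeping this last property, redraw each star as a polygonal tree with the same leaves, so that:

- at every bend or branch point, the outgoing directions are two or three members of $\mathcal D$, or of $-\mathcal D$;
- at an interior hinge the two trees leave in opposite horizontal directions, and at a port the tree is perpendicular to the side;
- every segment has a bend at one end at least.

To do so, split the centers into vertices of degree three and draw the required shapes near these vertices and near the hinges. Then follow the old arcs by fine zigzags, cutting off sharp corners. If the mesh is made equilateral, the first condition only says that the segments follow mesh directions and meet at $120^\circ$.

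Dilate by $K$, chosen so that the hinges become nodes. At each leaf, select the triangle with that apex: the lower one if the tree leaves in direction $e_1$ or $e_2$, and the upper one otherwise. At each branch point, select a nearest lower triangle (for $\mathcal D$) or upper triangle (for $-\mathcal D$).

Assign to each segment a parallel row. If a triangle has been selected at one of its ends, take the row through that triangle. Otherwise take a nearest row. At each bend the two rows have exactly one lower and one upper triangle in common, and we select the one of the appropriate type. Finally, replace each segment by the strip between the triangles selected at its two ends, these included.

Each strip stays within a bounded distance of its segment. For large $K$, strips coming from disjoint segments are therefore far apart, and the others meet in contacts or junctions. It follows that the union $\mathcal A$ is full, that each tree has become a body, and that different bodies share only hinges. Property 1 holds by construction.

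If $-\sum\tau_Tg_T$ is supported on the ports, then the contribution of each body is a balanced load on its hinges, and the two contributions at an interior hinge are opposite. This is an equilibrium of the linkage. By Lemma 2.1, each equilibrium comes from exactly one $\tau$. This proves property 2. □

### 3.3 Arrays

Fix a finite list of rational subspaces of $\mathbb R^4$. An *array* is an $m\times m$ grid of square cells, each labelled by a subspace from the list. A *solution* assigns a real *signal* to each side of the grid. The signals must vanish on the outer boundary, and the four signals around each cell must belong to its subspace.

**Proposition 3.4.** *There are positive integers $K,M$, depending only on $e$ and on the list, with the following property. For every $m\times m$ array and every $n\ge Km$, there are a full set $\mathcal A\subset\mathcal T_h$, contained in a union of $m^2$ squares of side $Kh$, and a linear bijection $z\mapsto\tau(z)$ from the solutions of the array onto*

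$$\Big\{\tau\in\mathbb R^{\mathcal A}:\ \sum\tau_Tg_T=0\Big\}.$$

*In each square, $|\tau_T(z)|$ is at most $M$ times the largest absolute signal around the corresponding cell. For each interior side $j$, there are lower triangles $T_j^\pm\in\mathcal A$, with apexes in $2h\mathbb Z^2$ and distinct for distinct sides, such that*

$$\tau_{T_j^+}(z)=z_j,\qquad\tau_{T_j^-}(z)=-2z_j.\tag{3.2}$$

*Proof.* For a subspace $W$ of the list, let $V_W$ consist of the loads equal to $\pm(z_j,-2z_j,z_j)$ on the three ports of side $j$, where $z\in W$. The sign is $+$ on the west and south sides and $-$ on the others. The three ports are equally spaced on a line, so $V_W$ is admissible.

Choose tiles for these spaces with a common $K$ divisible by $8$, place them according to the array, and rescale by $h$. Adjacent tiles meet in contacts at the ports, so the union is full.

By Lemma 3.3 and (2.2), the equations away from the ports say that the three port triangles on side $j$ of a tile carry $\tau=(z_j,-2z_j,z_j)$, with $z\in W$. They also determine $\tau$ on that tile as a linear function of $z$. The equations at the ports say that neighboring signals agree and that outer signals vanish. The constant $M$ exists because there are finitely many tiles. □

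We now add inequalities. Impose bounds (2.3) on some interior sides. Let $P$ be the set of solutions which obey them, and assume that all signals of elements of $P$ lie in $[-2,2]$. Let $s_T=\pm1$ be any signs with $s_{T_j^\pm}=1$. For $T\in\mathcal A$ set

$$\bar\rho_T=\begin{cases}-\alpha_j&\text{if $T=T_j^+$ for a bounded side $j$,}\\2\beta_j&\text{if $T=T_j^-$ for a bounded side $j$,}\\2M&\text{otherwise,}\end{cases}\qquad f=\sum_{T\in\mathcal A}s_T\bar\rho_Tg_T.\tag{3.3}$$

**Lemma 3.5.** *The map $z\mapsto(\bar\rho_T+s_T\tau_T(z))_T$ is an affine bijection from $P$ onto*

$$\Big\{\rho\in\mathbb R_+^{\mathcal A}:\ \sum s_T\rho_Tg_T=f\Big\}.$$

*Proof.* By Proposition 3.4, the solutions $\rho$ of the linear equation are exactly the vectors $\bar\rho+s\tau(z)$, where $z$ solves the array. By (3.2), nonnegativity on $T_j^\pm$ for a bounded side means $\alpha_j\le z_j\le\beta_j$. These bounds imply $|\tau_T(z)|\le2M$, which gives nonnegativity on all other triangles. □

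An elementary system of size $N$ fits in an array with $m=N+2$. Write its equations as $Az=0$, where $A$ is an $N\times N$ matrix with entries in $\{-1,0,1,2\}$. Give the inner cell in row $i$ and column $j$ the relations

$$z_{\rm north}=z_{\rm south},\qquad z_{\rm east}=z_{\rm west}+A_{ij}z_{\rm south}.$$

The cells at the top and bottom of an inner column leave the signal facing that column free. All other signals of the border cells are set to zero. Column $j$ then carries $z_j$, while row $i$ accumulates $(Az)_i$ and forces it to vanish.

We impose the bounds for $z_j$ on one side in column $j$. All signals then lie in $[-2,2]$, and $P$ is identified with the solution set of the system.

## 4 Results

From now on, $c$, $C$, $K$ and $n_0$ denote positive constants which depend only on the norm, unless otherwise stated.

### 4.1 Homogeneous case

**Theorem 4.1.** *Assume (H). Let $P$ be the solution set of an elementary system of size $N$, and let $n\ge K(N+2)$. There are a load $f$ with $|f_p|\le C$ and a number $\mu\le\mathrm{MK}_h(L,f)$, given by (3.3) and (4.2), such that*

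$$\mathrm{MK}_h(L,f)=\mu\iff P\ne\emptyset.$$

*If $P\neq\emptyset$, then $\Sigma_h(L,f)$ is affinely isomorphic to $P$. In particular, every nonempty rational polytope is affinely isomorphic to a set of discrete optimal flows for $L$.*

*Proof.* Let $e$ be the maximizer in (H), rescaled so that $a+b=1$. Put $\lambda=L^*((1,1))$ and $q=(1,1)/\lambda$. Call the node $h(i,j)$ even or odd according to the parity of $i+j$. Define $u\in E_h$ to be $0$ at even nodes and $h/\lambda$ at odd nodes.

Then $\nabla u|_T=s_Tq$ with $s_T=\pm1$, so $u$ is admissible. We have $s_T=1$ on lower triangles with an even apex, and we define $\mathcal A$ and $f$ as in subsection 3.3 with these signs. By (H) and (2.1), the tight flows are the fields $\sigma_T=\frac2hs_T\rho_Te$ with

$$\rho\in\mathbb R_+^{\mathcal T_h},\qquad\sum_{T\in\mathcal T_h}s_T\rho_Tg_T=f.\tag{4.1}$$

By (2.2), the load $s_Tg_T$ is strictly positive at the odd vertices of $T$ and strictly negative at its even vertices. There is thus no cancellation in (4.1). If $f_p=0$, then $\rho_T=0$ for all triangles containing $p$.

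Since $\mathcal A$ is full, every $T\notin\mathcal A$ has a vertex which belongs to no triangle of $\mathcal A$, and $f$ vanishes there. Hence every solution of (4.1) is supported on $\mathcal A$, and Lemma 3.5 identifies the tight flows with $P$. We conclude by subsection 2.1, with

$$\mu=\langle f,u\rangle=\frac h\lambda\sum_{T\in\mathcal A}\bar\rho_T.\tag{4.2}$$

□

For the Euclidean cost, the reduction uses only bounded numbers and also applies to approximate minimizers.

**Corollary 4.2.** *Let $L$ be the Euclidean norm.*

1. *Deciding whether $\sqrt2\,n\,\mathrm{MK}_h(L,f)$ equals a given integer is P-hard under logarithmic space reductions, even if the $2f_p$ are integers bounded by an absolute constant.*
2. *In Theorem 4.1, assume $P\neq\emptyset$. From any admissible flow of cost at most $(1+\varepsilon)\mathrm{MK}_h(L,f)$, with $\varepsilon\le1$, one can read off a vector $z$ which satisfies every equation and bound of the system up to $CN^2\sqrt\varepsilon$.*

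*Proof.* 1. Evaluating a Boolean circuit is P-complete [14]. With unknowns in $[0,1]$, the negation $z$ of a Boolean $x$ is given by $x+z=1$. The conjunction $z$ of Booleans $x,x'$ is forced by $z+t=x$, $z+t'=x'$ and $x+t'=t''$. Inputs, constants and the desired output are fixed by bounds. Here $a=b=\frac12$, so the $2f_p$ are bounded integers. They are obtained by juxtaposing fixed tiles, and both they and the sum in (4.2) can be computed in logarithmic space.

2. Put $m_T=h\sigma_T/2$, and let $s_T\rho_Te$ be its projection on the half-line $\mathbb R_+s_Te$. Then

$$|m_T-s_T\rho_Te|^2\le2|m_T|\,\big(|m_T|-s_Tq\cdot m_T\big).$$

By (4.2), $\sum|m_T|\le CN^2$ and $\sum(|m_T|-s_Tq\cdot m_T)\le C\varepsilon N^2$. By the Cauchy–Schwarz inequality, $\rho$ satisfies the equation in (4.1) with an error of norm at most $C\omega$, where $\omega=N^2\sqrt\varepsilon$.

The absence of cancellation gives $\sum_{T\notin\mathcal A}\rho_T\le C\omega$. Therefore $\tau=s(\rho-\bar\rho)$ satisfies $\|\sum_{\mathcal A}\tau_Tg_T\|\le C\omega$. The relations of a tile are linear consequences of the equations at its non-port vertices, so they hold up to a constant times the error in that tile.

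Set $z_j=\tau_{T_j^+}$, on the bounded side of column $j$. Summing the errors along one row and at most three columns gives $|(Az)_i|\le C\omega$. The bounds follow, up to $C\omega$, from $\rho_{T_j^\pm}\ge0$. □

### 4.2 Weighted case

Call a norm $L_0$ *aligned* if its unit ball is a polygon whose vertices lie on the lines spanned by $e_1$, $e_2$ and $e_1-e_2$.

**Theorem 4.3.** *Let $L_0$ be any norm on $\mathbb R^2$.*

1. *If $L_0$ is aligned, then (1.2) is a minimum cost network flow problem for every metric $w(x)L_0(v)$ with $w>0$. Its set of minimizers is never a polygon with more than eight sides.*
2. *If $L_0$ is not aligned, let $P\ne\emptyset$ be the solution set of an elementary system of size $N$, and let $n\ge2K(N+2)$. There are a load $f$ and a function $0\le\varphi\in C^\infty(\overline\Omega)$ such that $\Sigma_h((1+\eta\varphi)L_0,f)$ is affinely isomorphic to $P$ for every $\eta>0$.*

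*Proof.* 1. A flow on $T$ parallel to a side $[p,p']$ has a multiple of $\delta_{p'}-\delta_p$ as its load. Writing each $\sigma_T$ as a nonnegative combination of the vertices of the unit ball thus gives a network problem.

For an optimal $u$, condition (2.1) confines $\sigma_T$ to a cone generated by at most two independent vertices. So $\Sigma_h$ is affinely isomorphic to the set of nonnegative flows with divergence $f$ on a directed multigraph. Delete the arcs on which all these flows vanish. The dimension of $\Sigma_h$ is then the number of arcs outside a spanning forest.

If this number is two, let $t_1,t_2$ be the flows on these two arcs. The flow on any arc is a constant plus $\epsilon_1t_1+\epsilon_2t_2$, with $\epsilon_i\in\{-1,0,1\}$. This leaves at most eight sides.

2. By Straszewicz's theorem, the unit ball is the closed convex hull of its exposed points. It therefore has an exposed point $e'$ outside the three lines. The linear map $e_1\mapsto e_2$, $e_2\mapsto e_2-e_1$ preserves the infinite mesh and permutes its six sectors cyclically. Some power $\Phi$ of it thus sends a vector $e$ as in subsection 2.2 to a positive multiple of $e'$.

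Carry out the construction of subsection 3.3 for $e$, with all $s_T=1$, and transport $\mathcal A$ and $f$ by $\Phi$. The entries of $\Phi$ lie in $\{-1,0,1\}$, so a translate of the result fits in $\overline\Omega$.

Choose $\varphi$ with $\varphi(x_T)=0$ for $T\in\mathcal A$ and $\varphi(x_T)=1$ otherwise. Let $u(x)=q\cdot x$, where $q$ exposes $e'$ and $L_0^*(q)=1$. The tight flows for $u$ are the admissible flows which are supported on $\mathcal A$ and take values in $\mathbb R_+e'$. Lemma 3.5 identifies them with $P$. □

### 4.3 Augmented Lagrangian algorithm

We consider ALG2 as in [2], with a fixed parameter $r>0$, with $u^k\in E_h$ and with piecewise constant $q^k,\sigma^k$. Let $\Pi$ be the $L^2$ projection onto $\nabla E_h$. Let $\mathsf P$ be the projection, on each triangle, onto the unit ball of $L^*(x_T,\cdot)$.

Let $w_f\in\nabla E_h$ be defined by $\int w_f\cdot\nabla v=\langle f,v\rangle$ for all $v\in E_h$, so that $\sigma$ is admissible if and only if $\Pi\sigma=w_f$. Since $\operatorname{osc}v\le2n\|\nabla v\|_{L^2}$ on $E_h$, we have $\|w_f\|_{L^2}\le2n\|f\|$. The three steps of the algorithm are

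$$\begin{aligned}\nabla u^{k+1}&=\Pi(q^k-\sigma^k/r)+w_f/r,\\ q^{k+1}&=\mathsf P(\nabla u^{k+1}+\sigma^k/r),\\ \sigma^{k+1}&=\sigma^k+r(\nabla u^{k+1}-q^{k+1}).\end{aligned}$$

Setting $\zeta^k=\nabla u^k+\sigma^{k-1}/r$ gives, for $k\ge1$, the Douglas–Rachford form [7]

$$q^k=\mathsf P\zeta^k,\qquad\sigma^k=r(I-\mathsf P)\zeta^k,\qquad\zeta^{k+1}=F\zeta^k+w_f/r,\tag{4.3}$$

where $F=\frac12\big(I+(2\Pi-I)(2\mathsf P-I)\big)$ is firmly nonexpansive.

**Lemma 4.4.** *For any metric, two runs of ALG2 with the same starting point and with loads $f,f'$ satisfy*

$$\|\sigma^k(f)-\sigma^k(f')\|_{L^2}\le2nk\,\|f-f'\|.$$

*Proof.* The two values of $\zeta^1$ differ by $w_{f-f'}/r$. By (4.3), each further step increases their distance by at most $\|w_{f-f'}\|_{L^2}/r$. Finally, $I-\mathsf P$ is nonexpansive. □

For a starting point independent of $f$, define the worst-case relative error

$$\mathcal E_k=\sup_{1\le\|f\|\le2}\ \frac{\operatorname{dist}_{L^1}\big(\sigma^k(f),\Sigma_h(L,f)\big)}{\mathrm{MK}_h(L,f)}.$$

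Each load in this supremum is a difference of two probability measures.

**Theorem 4.5.**

1. *Assume (H) and $n\ge n_0$. For every $r>0$ and every starting point independent of $f$,*
$$\mathcal E_k\ge c\qquad\text{for all }k\le2^{cn^2}.$$
2. *Let $q^0=\sigma^0=0$. With $C$ depending only on $r$, for all $k\ge1$,*
$$\mathcal E_k\le\frac{Cn^9\,6^{(n+1)^2/2}}{\sqrt k}\quad\text{for the $\ell^\infty$ norm},\qquad\mathcal E_k\le\frac{Cn^9}{\sqrt k}\quad\text{for the $\ell^1$ norm}.$$

*In particular, for fixed $r$ and a zero start, a sufficiently small fixed error is reached after $2^{\Theta(n^2)}$ iterations for the $\ell^\infty$ norm, and after polynomially many for the $\ell^1$ norm.*

*Proof.* 1. Let $m=\lfloor n/K\rfloor$ and $J=\lfloor m^2/2\rfloor$. Number the cells of an $m\times m$ array from $0$ to $m^2-1$ along a serpentine path. Let $z_i$ be the signal between cells $i$ and $i+1$, and set all other signals to zero. The two end cells leave their signal free, and the others impose

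$$z_i=2z_{i-1}\quad(1\le i\le J),\qquad z_i=z_{i-1}\quad(J<i\le m^2-2).$$

For $t\in\{0,1\}$, fix $z_0=t2^{-J}$ by its bounds. Let $f_t$ be the load (3.3), with the signs used in Theorem 4.1. The proof of that theorem shows that $f_t$ has a unique optimal flow $\sigma_t$, with coefficients $\rho_t$, and that

$$\|f_t\|=2\sum_T\rho_{t,T},\qquad\mathrm{MK}_h(L,f_t)=\frac h{2\lambda}\|f_t\|.$$

By (3.3), $\|f_1-f_0\|\le6\cdot2^{-J}$, and both norms $\|f_t\|$ are of order $m^2$. On the other hand $z_i=t$ for $i\ge J$, so (3.2) gives $\sum_T|\rho_{1,T}-\rho_{0,T}|\ge m^2-1-J$.

Multiply both loads by a common factor, smaller than one, so that $1\le\|f_t\|\le2$. We obtain

$$\|f_1-f_0\|\le6\cdot2^{-J},\qquad\|\sigma_1-\sigma_0\|_{L^1}\ge ch,\qquad\mathrm{MK}_h(L,f_t)\le Ch.\tag{4.4}$$

By Lemma 4.4, the two $k$-th iterates differ by at most $12nk2^{-J}$ in $L^1$. For $k\le2^{J/2}$ and large $n$, this is less than $ch/2$. One of the two iterates is then at distance at least $ch/4$ from its optimal flow.

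2. Testing (1.1) with nodal values $ch\operatorname{sign}f_p$ gives $\mathrm{MK}_h\ge ch$, and clearly $\mathrm{MK}_h\le C$. For an optimal pair $(u,\sigma)$, the field $\zeta=\nabla u+\sigma/r$ is a fixed point of (4.3). Since $\|\sigma\|_{L^2}\le Cn\|\sigma\|_{L^1}\le Cn$ and $\zeta^1=w_f/r$, we have $\|\zeta^1-\zeta\|_{L^2}\le Cn$.

By firm nonexpansiveness, neither the distance to $\zeta$ nor the length of the steps increases, and the squared lengths of the steps sum to at most $Cn^2$. Hence

$$\|\sigma^k-\sigma\|_{L^2}\le Cn,\qquad\|\zeta^{k+1}-\zeta^k\|_{L^2}\le Cn/\sqrt k.$$

The decomposition $\zeta^k-\zeta^{k+1}=(I-\Pi)q^k+(\Pi\sigma^k-w_f)/r$ is orthogonal, so both terms have norm at most $Cn/\sqrt k$. In particular, $\sigma^k$ satisfies the divergence constraint at each node up to $Cn/\sqrt k$.

Moreover, $L(\sigma^k)=q^k\cdot\sigma^k$ by (4.3), and $q^k\cdot\sigma\le L(\sigma)$. Therefore

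$$\int L(\sigma^k)-\mathrm{MK}_h\le\int q^k\cdot(\Pi\sigma^k-w_f)+\int(I-\Pi)q^k\cdot(\sigma^k-\sigma)\le\frac{Cn^2}{\sqrt k}.$$

Write each $h\sigma_T/2$ as a nonnegative combination of the four vertices of the unit ball, and collect the coefficients in $\chi\in\mathbb R^\nu$, where $\nu=8n^2$. The optimal flows are described by

$$\chi\ge0,\qquad G\chi=f,\qquad\sum\chi_i\le n\,\mathrm{MK}_h,\tag{4.5}$$

where $G$ is an integer matrix with $(n+1)^2$ rows. Let $\Delta$ be the largest absolute value of its minors. For the $\ell^\infty$ norm, the columns have length at most $\sqrt6$, so $\Delta\le6^{(n+1)^2/2}$ by Hadamard's inequality. For the $\ell^1$ norm, $G$ is an incidence matrix and $\Delta=1$. Expanding along the last row shows that the minors of the whole system (4.5) are at most $\nu\Delta$ in absolute value.

We use the following case of the sensitivity theorem of Cook, Gerards, Schrijver and Tardos [4]. Let $H$ be an integer matrix with $\nu$ columns and minors at most $\Delta'$ in absolute value. If $H\chi\le d$ is solvable, then every solution of $H\chi\le d'$ lies within $\nu\Delta'\|d-d'\|_\infty$ of a solution of $H\chi\le d$, in the maximum norm.

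The cheapest coefficients of $\sigma^k$ satisfy (4.5) up to $Cn^3/\sqrt k$. They are thus within $Cn^7\Delta/\sqrt k$ of an exact solution. The $L^1$ distance between the corresponding flows is at most $Ch\nu$ times this quantity. Dividing by $\mathrm{MK}_h\ge ch$ gives $\mathcal E_k\le Cn^9\Delta/\sqrt k$. □

### 4.4 Error criteria

Convergence is monitored in [2] through the residuals of the divergence constraint and of the duality relation. Under (H), their discrete counterparts may have to be exponentially small before they control the flow. Indeed, $\sigma_1$ satisfies (2.1) exactly, with a potential which is optimal for $f_0$. By (4.4), it satisfies the divergence constraint for $f_0$ up to $2^{-cn^2}$. Yet its relative distance to the unique optimal flow for $f_0$ is at least $c$.

In that example the two flows differ by oscillations. With variable coefficients, the same mechanism can decide which route the mass takes. Let $v_1=(1,1)$ and $v_2=(1,-1)$, and consider the polyhedral metrics of [2] given by

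$$L(x,t_1v_1+t_2v_2)=\xi_1(x)|t_1|+\xi_2(x)|t_2|.$$

For $\xi_1=\xi_2=1$ this is the $\ell^\infty$ norm. Put

$$X=(\tfrac14,\tfrac12),\qquad Y_0=(\tfrac12,\tfrac34),\qquad Y_1=(\tfrac38,\tfrac38),\qquad Z=(\tfrac58,\tfrac58).$$

**Proposition 4.6.** *For each $n\ge n_0$ there are smooth functions $\varphi_1,\varphi_2\ge0$ and loads $f_0,f_1$, with $\|f_t\|\le C$ and $\|f_1-f_0\|\le2^{-cn^2}$, such that the following holds for $\xi_j=1+\eta_n\varphi_j$ and any $\eta_n>0$. Each $f_t$ has a unique optimal flow. As $n\to\infty$, $f_t$ converges weakly to $\delta_Z-\delta_X$, and its optimal flow converges weakly to the unit flow along the broken line $XY_tZ$.*

*Proof.* Take $e=(\frac12,\frac12)$ and all $s_T=1$. Place a serpentine array with $m=\lfloor n/(4K)\rfloor$ so that its north-west corner is a node nearest to the center of $\Omega$, and let the path end in that corner. Let all $J=m^2-2$ intermediate cells double the signal, and fix $z_0=t2^{-J}$.

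Modify the last tile so that, when it receives the signal $z$, a force $z$ also enters at its port $(0,\frac34)$ and leaves at its port $(\frac14,1)$. These two ports have the same value of $y$, so Lemma 3.3 applies. In (3.3), replace $2M$ by $M2^{i-J}$ in cell $i$. This still dominates $|\tau_T|$, and now $\sum|\bar\rho_T|\le C$.

Move $X,Y_0,Z,Y_1$ by $O(h)$ to nodes forming a rectangle with sides parallel to $v_1$ and $v_2$, so that $[Y_1,Z]$ passes through the two special ports. Define the weights at the barycenters as follows:

- $\varphi_1(x_T)=0$ on $\mathcal A$, and on both triangles of each mesh square crossed by $[X,Y_0]$ or by the part of $[Y_1,Z]$ outside the array;
- $\varphi_2(x_T)=0$ on one triangle adjacent to each mesh edge in $[X,Y_1]$ and $[Y_0,Z]$;
- $\varphi_j(x_T)=1$ in all other cases.

Let $f_t=\delta_Z-\delta_X+\sum\bar\rho_Tg_T$. The tight flows for $u(x)=x_1$ are the admissible nonnegative combinations of $v_1$ and $v_2$ which use $v_j$ only where $\varphi_j(x_T)=0$.

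Outside the array, the nodal equations force a constant flux along each side of the rectangle. At the two special ports, they identify the flux along $XY_1Z$ with $2^Jz_0=t$. The flux along $XY_0Z$ is then $1-t$, so there is exactly one tight flow.

Its part inside the array has $L^1$ norm $O(h)$. The load $\sum\bar\rho_Tg_T$ has bounded norm, and its pairing with any fixed Lipschitz function is $O(h)$. This gives both weak limits. Finally, $\|f_1-f_0\|\le6\cdot2^{-J}$ as before. □

By Lemma 4.4, two runs of ALG2 for these loads, from a common starting point, remain exponentially close for $2^{cn^2/2}$ iterations. At each of these iterations, at least one of them is therefore at a distance of order one from its optimal flow, even in the norm dual to bounded Lipschitz fields.
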